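# Controllability of networked MIMO systems: sharp decoupling conditions and graph criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state controllability of directed and weighted networks of identical linear nodes. Wang, Chen, Wang and Tang gave low-dimensional necessary and sufficient conditions for single-input/single-output (SISO) nodes. We treat multi-input/multi-output (MIMO) nodes without fixed modes, a restriction that is necessary whenever the network has more nodes than independent inputs. For such nodes we show that: 1) on a controllable topology, controllability is decided by matrices whose number of rows is at most the number of driver nodes times the coupling rank; 2) controllability decouples when an index of the node is smaller than an index of the topology, and this inequality is sharp; 3) Lin's graph conditions characterize generic controllability on all graphs if and only if one particular chain of the nodes is controllable; 4) in general, the periods of the strong components also matter, and we give exact generic criteria for networks with one driver, for strongly connected networks with a perfect matching, and for arbitrary graphs and driver sets when the coupling has rank at most two.

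## 1 Introduction

A useful controllability test for a large network examines the node-system and the topology separately. Wang, Chen, Wang and Tang [1] studied this question for identical nodes $(A,B,C)$ with inner coupling $H$, topology $L$ and driver matrix $\Delta$. Their main theorem [1, Theorem 5] settles the case of SISO nodes. Their examples show that MIMO nodes behave differently, even on chains and cycles.

Several exact MIMO tests have since been obtained. The journal version of [1] contains a matrix-equation criterion. Hao et al. [2, 3] gave eigenvector criteria, including for non-diagonalizable $L$. Fuhrmann and Helmke [4] and Trumpf and Trentelman [5] gave algebraic criteria that also cover heterogeneous nodes. In these general tests the node and the topology remain intertwined. Xue and Roy [6] identified fixed modes, which they call network-invariant modes, as an obstruction. They showed that in their absence the problem decouples if $H=B$ and $L$ is diagonalizable.

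For generic edge weights, Commault and Kibangou [7] extended Lin's theorem [8, 9] to identical SISO nodes. With MIMO nodes, each weight multiplies a matrix of rank greater than one, so the theory of rank-one parameters does not apply directly. Xue and Roy [10] related this problem to fixed modes. Zhang, Xia and Zhai [11] solved it for Laplacian weights when $H=B$ and there is no fixed mode.

This paper assumes no relation between $H$ and $B$, and $L$ need not be diagonalizable. We first extend the SISO theorem of [1] to MIMO nodes (Theorem 1), using the Weierstrass form [12] and polynomial models as in [4]. The main contributions are built on that reduction. For nodes without fixed modes, they are as follows.

1. We give a sharp condition for decoupling, and determine exactly which nodes decouple on every network (Theorem 2 and Corollary 3.3).
2. We determine exactly which nodes obey Lin's theorem on every graph (Theorem 3).
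3. For any coupling rank, we characterize generic controllability when there is one driver, and when the graph is strongly connected with a perfect matching (Theorems 4 and 5).
4. For coupling rank at most two, we characterize generic controllability on every graph with every driver set (Theorem 6).

Section 2 introduces the model and two examples, Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Preliminaries and the networked system

### 2.1 Preliminaries

The spectrum of a matrix is denoted by $\sigma(\cdot)$. The *controllability index* of a controllable pair $(F,B)$ is the least $k$ such that $(B,FB,\dots,F^{k-1}B)$ has full row rank. It is $0$ for an empty pair.

Graphs are directed. A walk may repeat nodes, a path may not, and both may have length zero. A matching is a set of edges with distinct tails and distinct heads. It is perfect if every node is a head.

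A *cyclic component* is a strongly connected component $K$ that contains a cycle. Its *period* $k$ is the greatest common divisor of its cycle lengths. It has a *phase map* $c:K\to\mathbb Z_k$, satisfying $c(v)=c(u)+1$ for every edge $u\to v$ of $K$.

A property of the edge weights is *generic* if it holds outside a proper algebraic set. By the Kalman rank test, controllability is generic as soon as it holds for one choice of weights, even a choice with complex or zero entries.

### 2.2 The networked system model

Consider the system

$$\dot x_i=Ax_i+\sum_{j=1}^N\beta_{ij}HCx_j+\delta_iBu_i,\qquad i=1,\dots,N,\tag{1}$$

with real matrices, $x_i\in\mathbb R^n$ and $\delta_i\in\{0,1\}$. Here $\beta_{ij}$ is the weight of the edge $j\to i$. Put $G=HC$, $L=[\beta_{ij}]$ and $\Delta=\operatorname{diag}(\delta_i)$. The state and input matrices of (1) are

$$\Phi=I_N\otimes A+L\otimes G,\qquad \Psi=\Delta\otimes B.\tag{2}$$

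The *drivers* form the set $\mathcal U=\{i:\delta_i=1\}$, of size $M\ge1$. Self-loops are allowed, but every topology constructed as a counterexample has zero diagonal, as required in [1]. Lemmas 3.1–3.3 and Theorem 1 also hold, with the same proofs, for complex $L$.

The pair $(L,\Delta)$ is generically controllable if and only if *Lin's conditions* hold [8, 9]: every node is reachable from a driver, and some matching has every non-driver as a head.

The following data depend on the node only:

$$\chi(s,\lambda)=\det(sI-A-\lambda G),\qquad d=\deg_\lambda\chi\le\operatorname{rank}G,$$

$$\Lambda=\{\lambda\in\mathbb C:(A+\lambda G,B)\text{ is uncontrollable}\}.$$

The set $\Lambda$ is closed under conjugation, and is either finite or all of $\mathbb C$. A number $s$ is a *fixed mode* if $\chi(s,\cdot)\equiv0$. A node without fixed modes has $d\ge1$. The *decoupled condition* is

$$(L,\Delta)\text{ is controllable}\quad\text{and}\quad\sigma(L)\cap\Lambda=\emptyset.\tag{3}$$

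### 2.3 Some counter-intuitive examples

**Example 2.1.** Take the oscillator

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad H=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad C=I_2.$$

Then $\chi=s^2+1-\lambda^2$, there is no fixed mode, and $\Lambda=\emptyset$. Every cycle with nonzero weights and one driver satisfies (3). Nevertheless, it is controllable only when its length is odd.

**Example 2.2.** Place the same node on the graph formed by the cycles $1\to2\to3\to1$ and $4\to5\to4$ and the edge $3\to4$. With drivers $\{2,3\}$ the network is generically controllable. With drivers $\{1,3\}$ it is uncontrollable for all weights, although Lin's conditions hold and walks of both parities lead from the drivers to the even cycle.

Both examples are verified in Section 3.

## 3 Main Results

Write a left null vector of $(sI-\Phi,\Psi)$ as an $N\times n$ matrix $Y$. By the Popov–Belevitch–Hautus (PBH) test, (1) is uncontrollable if and only if

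$$Y(sI-A)=L^TYG,\qquad\Delta YB=0\tag{4}$$

has a nonzero solution for some $s\in\mathbb C$.

### 3.1 A general network topology

The first lemma collects necessary conditions that are essentially known [1, 6].

**Lemma 3.1.** *If (1) is controllable, then (3) holds. If in addition $N>M\operatorname{rank}B$, then there is no fixed mode.*

*Proof.* If $L^Tw=\mu w$ and $\xi(A+\mu G)=s\xi$, then $Y=w\xi$ solves the first equation of (4), and $\Delta YB=(\Delta w)(\xi B)$. When (3) fails, nonzero $w,\xi$ can be chosen so that one of these factors vanishes.

If $s$ is a fixed mode, then $\operatorname{rank}(sI-\Phi)\le N(n-1)$ for diagonalizable $L$, and by density for all $L$. Controllability then requires $N\le\operatorname{rank}\Psi=M\operatorname{rank}B$. ∎

Suppose that there is no fixed mode. For each $s$, the Weierstrass form of a regular pencil [12] gives invertible $T_1,T_2$ with

$$T_1(sI-A-\lambda G)T_2=\operatorname{diag}(F_s-\lambda I,\ I-\lambda J),\qquad J\text{ nilpotent}.\tag{5}$$

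The matrix $F_s$ has order $d_s\le d$, and its characteristic polynomial is proportional to $\chi(s,\cdot)$. Let $B_s$ consist of the first $d_s$ rows of $T_1B$. By (5),

$$\mu\in\Lambda\iff\operatorname{rank}(F_s-\mu I,B_s)<d_s\ \text{ for some }s.\tag{6}$$

Choose coordinates in which $F_s=\operatorname{diag}(F_s',F_s'')$, with $\sigma(F_s')\cap\Lambda=\emptyset$ and $\sigma(F_s'')\subset\Lambda$. Let $B_s'$ be the rows of $B_s$ belonging to $F_s'$. By (6), the pair $(F_s',B_s')$ is controllable.

**Lemma 3.2.** *Suppose that there is no fixed mode. Then (4) has a nonzero solution at $s$ if and only if*

$$L^TX=XF_s,\qquad\Delta XB_s=0\tag{7}$$

*has one. If $\sigma(L)\cap\Lambda=\emptyset$, then $(F_s,B_s)$ may be replaced by $(F_s',B_s')$ in (7).*

*Proof.* Write $Y=[X,X_2]T_1$. The first equation of (4) becomes $L^TX=XF_s$ and $X_2=L^TX_2J$. Since $J$ is nilpotent, iteration gives $X_2=0$, so $YB=XB_s$. If $L$ and $F_s''$ have no common eigenvalue, the columns of $X$ belonging to $F_s''$ vanish by Sylvester's theorem. ∎

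Let $E$ consist of the $M$ nonzero columns of $\Delta$. If $(L,\Delta)$ is controllable, the map

$$\theta:\mathbb C[\lambda]^M\to\mathbb C^N,\qquad \sum_jv_j\lambda^j\mapsto\sum_jL^jEv_j,$$

is onto. Its kernel is a submodule, and so equals $D(\lambda)\mathbb C[\lambda]^M$ for an $M\times M$ polynomial matrix $D(\lambda)=\sum_jD_j\lambda^j$. This is a right coprime denominator of $(\lambda I-L)^{-1}E$, and it does not depend on the node.

**Theorem 1.** *Suppose that $N>M\operatorname{rank}B$. The networked system (1) is controllable if and only if:*

*(i) there is no fixed mode;*

*(ii) $(L,\Delta)$ is controllable;*

*(iii) for every $s\in\bigcup_{\mu\in\sigma(L)}\sigma(A+\mu G)$,*

$$\operatorname{rank}\Big(\sum_jD_j\otimes F_s^j,\ I_M\otimes B_s\Big)=Md_s.\tag{8}$$

*If (i) holds, then (ii) and (iii) are necessary and sufficient for every $N$.*

*Proof.* By Lemma 3.1 we may assume (i) and (ii). We claim that $X\mapsto\Xi=E^TX$ maps the solutions of $L^TX=XF_s$ bijectively onto those of

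$$\sum_jD_j^T\,\Xi F_s^j=0.\tag{9}$$

If $L^TX=XF_s$, then $\Xi F_s^j=(L^jE)^TX$ for all $j$. This gives (9), because $\sum_jL^jED_j=0$. By (ii), it also shows that $\Xi=0$ implies $X=0$.

Conversely, let $\Xi$ satisfy (9). The map $\sum_jv_j\lambda^j\mapsto\sum_j(F_s^T)^j\Xi^Tv_j$ vanishes on $\ker\theta$, so it equals $X^T\theta$ for some $X$. Then $X^TL=F_s^TX^T$ and $X^TE=\Xi^T$, which proves the claim.

The second equation of (7) becomes $\Xi B_s=0$. Hence (7) has only the zero solution exactly when (8) holds. The set in (iii) is $\sigma(\Phi)$, as one sees by triangularizing $L$. Outside this set, (4) has only the zero solution and (8) holds automatically. ∎

For a node without fixed modes, call a monic polynomial $q\in\mathbb C[\lambda]$ *admissible* if

$$\operatorname{rank}(q(F_s),B_s)=d_s\quad\text{for all }s.$$

When $M=1$, one can take $D(\lambda)=\det(\lambda I-L)$. This extends the chain and cycle criteria of [1] to MIMO nodes and to every topology with one driver.

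**Corollary 3.1.** *Suppose that there is no fixed mode and $M=1$. Then (1) is controllable if and only if $(L,\Delta)$ is controllable and $\det(\lambda I-L)$ is admissible.*

For $q=\lambda^N+\sum_{j<N}q_j\lambda^j$, define the companion topology $L_q$ by $L_qe_j=e_{j+1}$ for $j<N$ and $L_qe_N=-\sum_{j<N}q_je_{j+1}$. It is controllable from node 1.

**Lemma 3.3.** *Suppose that there is no fixed mode.*

*(a) Monic divisors of admissible polynomials are admissible.*

*(b) The inadmissible monic polynomials of a given degree form an algebraic set.*

*(c) Suppose that $(L,\Delta)$ is controllable and $X\ne0$ solves (7) at $s$. Then $q=\gcd(\chi(s,\lambda),\det(\lambda I-L))$ is inadmissible, and $q(L^T)X=0$.*

*Proof.* If $q_1$ divides $q$, then $\operatorname{im}q(F_s)\subset\operatorname{im}q_1(F_s)$, which gives (a). Part (b) follows from Corollary 3.1 and the Kalman test for the topology $L_q$.

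For (c), the Cayley–Hamilton theorem and Bézout's identity give $q(L^T)X=Xq(F_s)=0$. If $q$ were admissible, then $\operatorname{im}X=\operatorname{im}(XB_s)\subset\ker\Delta$. But $\operatorname{im}X$ is a nonzero $L^T$-invariant subspace, contradicting the controllability of $(L,\Delta)$. ∎

**Lemma 3.4.** *Let $(F,\hat B)$ be controllable, with $\operatorname{rank}\hat B=1$, and let $f$ be the characteristic polynomial of $F$. The equations $L^TX=XF$, $\Delta X\hat B=0$ have only the zero solution if and only if $\operatorname{rank}(f(L),\Delta)=N$.*

*Proof.* Let $b$ span $\operatorname{im}\hat B$. The vectors $F^jb$, $j<\deg f$, form a basis, and the first equation gives $XF^jb=(L^T)^jXb$. So $X\mapsto Xb$ maps its solutions bijectively onto $\ker f(L^T)$. The second equation says that $Xb\in\ker\Delta$. ∎

The single-output hypothesis of [1, Theorem 5] can therefore be removed while keeping an $N$-dimensional test.

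**Corollary 3.2.** *Suppose that $M<N$ and $\operatorname{rank}B=1$, with $H$ and $C$ arbitrary. Then (1) is controllable if and only if $\sigma(L)\cap\Lambda=\emptyset$ and $\operatorname{rank}(\chi(s,L),\Delta)=N$ for all $s$.*

*Proof.* Both sides fail if there is a fixed mode or if $\sigma(L)$ meets $\Lambda$. Otherwise, $\chi(s,L)$ is $f(L)$ times an invertible polynomial in $L$, where $f$ is the characteristic polynomial of $F_s'$. Apply Lemmas 3.2 and 3.4, the case of empty $F_s'$ being trivial. ∎

In Example 2.1 this says that $(L^2,\Delta)$ must be controllable. For a cycle with one driver, that holds exactly when the length is odd.

We now determine when (3) is sufficient. For a node without fixed modes and with $\Lambda\neq\mathbb C$, define the *node index*

$$\nu=\max_s\ \text{(controllability index of }(F_s',B_s')).$$

For all but finitely many $s$, the matrix $F_s'$ has order $d$. Hence $1\le\nu\le d$, with $\nu=d$ if $\operatorname{rank}B=1$.

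Call an $L^T$-invariant subspace $W\subset\mathbb C^N$ *$k$-hidden* if

$$W=\sum_{j=0}^{k-1}(L^T)^j(W\cap\ker\Delta).$$

A $k$-hidden subspace is also $(k+1)$-hidden. The *topology index* $\tau$ is the least $k$ for which a nonzero $k$-hidden subspace exists. Thus $\tau>1$ exactly when $(L,\Delta)$ is controllable. If $\Delta=I$, then $\tau=\infty$. Otherwise $\tau\le N$, as the invariant subspace generated by $\ker\Delta$ is $N$-hidden.

To compute $\tau$, start with $W_0=\mathbb C^N$ and let $W_{t+1}$ be the largest invariant subspace contained in $\sum_{j<k}(L^T)^j(W_t\cap\ker\Delta)$. This sequence decreases, and each term contains every $k$-hidden subspace. Within $N$ steps it stops at the largest $k$-hidden subspace, which has a real basis.

**Theorem 2.** *In (a) and (b), suppose that there is no fixed mode and $\Lambda\ne\mathbb C$.*

*(a) If $\nu<\tau$, then (1) is controllable if and only if (3) holds. The inequality $\nu<\tau$ holds whenever $\mathcal U$ contains every node at distance at most $\nu-1$ from some set $\mathcal U_0$ from which $L$ is controllable.*

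*(b) If $\nu\ge2$, there is a real $L$ with zero diagonal and at most $2d+2$ nodes, controllable from node 1, with the following property. When the drivers are the nodes at distance at most $\nu-2$ from node 1, condition (3) holds, $\tau=\nu$, and (1) is uncontrollable.*

*(c) For every $(L,\Delta)$ with $\Delta\ne I$, there is a node without fixed modes, with $\Lambda=\emptyset$ and $\nu=\tau$, for which (1) is uncontrollable.*

*Proof.* (a) Necessity is Lemma 3.1. Assume (3), let $X$ solve (7) for $(F_s',B_s')$, and put $W=\operatorname{im}X$. Then

$$W=\sum_{j<\nu}X(F_s')^j\operatorname{im}B_s'=\sum_{j<\nu}(L^T)^j\operatorname{im}(XB_s').$$

Since $\operatorname{im}(XB_s')\subset W\cap\ker\Delta$, the subspace $W$ is $\nu$-hidden. Hence $X=0$.

Let $\Delta_0$ be the driver matrix of $\mathcal U_0$. For $j<\nu$, the columns of $L^j\Delta_0$ are supported on $\mathcal U$, so $(L^T)^j\ker\Delta\subset\ker\Delta_0$. Every $\nu$-hidden subspace is thus an invariant subspace of $\ker\Delta_0$, and is zero.

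(b) Choose $s$ attaining $\nu$, and a row vector $\xi\ne0$ with $\xi(F_s')^jB_s'=0$ for $j\le\nu-2$. Let $f$ be the characteristic polynomial of $F_s'$, and put $q=f\bar f\,(\lambda-a)(\lambda-b)$. Choose real $a,b\notin\Lambda$ so that the roots of $q$ sum to zero.

Then $L=L_q$ is real, has zero diagonal, and has no eigenvalue in $\Lambda$. The prescribed drivers are $1,\dots,\nu-1$. Since $q(F_s')=0$, the nonzero matrix with $j$th row $\xi(F_s')^{j-1}$ solves (7) for $(F_s',B_s')$. So (1) is uncontrollable, and $\tau\le\nu$ by (a). The distance argument in (a), with $\nu-1$ in place of $\nu$, gives $\tau\ge\nu$.

(c) Let the columns of $X$ be a real basis of the largest $\tau$-hidden subspace $W$, and write $L^TX=XF$. Choose a real $B$ with $\operatorname{im}(XB)=W\cap\ker\Delta$, and put $A=-F$ and $H=C=I$. Then $(F,B)$ is controllable with index at most $\tau$. There is no fixed mode, $\Lambda=\emptyset$, and $(F_s,B_s)=(sI+F,B)$, so $\nu\le\tau$. The matrix $X$ solves (7) at $s=0$. Hence (1) is uncontrollable, and (a) forces $\nu=\tau$. ∎

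**Corollary 3.3.** *Let $\Lambda\ne\mathbb C$. Condition (3) is equivalent to controllability for every $(L,\Delta)$ if and only if there is no fixed mode and $\nu=1$. If $\operatorname{rank}B=1$, this means that $\chi(s,\lambda)=a(s)-\lambda b(s)$ with $a,b$ coprime.*

*Proof.* Without fixed modes, use Theorem 2(a) and (b). If there is a fixed mode, take a real $q$ of degree greater than $\operatorname{rank}B$ whose roots avoid $\Lambda$ and sum to zero. Then $L_q$ with driver 1 satisfies (3), but the network is uncontrollable by Lemma 3.1. The last assertion follows from $\nu=d$. ∎

**Remark 3.1.** By (5), the first $d_s$ rows of $T_1G$ are independent. If $\operatorname{im}G\subset\operatorname{im}B$ and there is no fixed mode, then $B_s$ has full row rank, so $\Lambda=\emptyset$ and $\nu=1$. This recovers the decoupling result of [6] without diagonalizability.

### 3.2 Chains

A chain is a path $1\to2\to\cdots\to N$ with nonzero weights, driven at node 1. Its weights can be normalized by a diagonal similarity, so they do not affect controllability. One chain decides whether the node behaves, for almost every coupling strength, like a scalar node on every topology.

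**Theorem 3.** *For an arbitrary node of dimension $n$, the following are equivalent.*

*(i) The chain with $n+1$ nodes is controllable.*

*(ii) There is $\rho>0$, depending only on the node, such that (1) is controllable whenever $(L,\Delta)$ is controllable and $L$ has spectral radius less than $\rho$.*

*(iii) For every controllable $(L,\Delta)$, the network with topology $tL$ is controllable for all but finitely many real $t$.*

*(iv) On every graph with every driver set, (1) is generically controllable if and only if Lin's conditions hold.*

*Proof.* (i)⇒(ii). Since $n+1>\operatorname{rank}B$, there is no fixed mode. By Corollary 3.1 and Lemma 3.3(a), $\lambda^j$ is admissible for all $j\le d$. Admissibility is an open condition by Lemma 3.3(b). So there is $\rho>0$ such that every monic polynomial of degree at most $d$ with all roots in $|\lambda|<\rho$ is admissible. If $L$ has spectral radius less than $\rho$, the polynomial in Lemma 3.3(c) is of this kind. Hence (7) has no nonzero solution.

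(ii)⇒(iii). The exceptional values of $t$ form an algebraic set that omits all small $t\ne0$.

(iii)⇒(iv). Use Lin's theorem, together with Lemma 3.1 for necessity.

(iv)⇒(i). A chain satisfies Lin's conditions, and its weights are immaterial. ∎

**Remark 3.2.** Statement (iii) changes only a common gain. It therefore also applies to symmetric, nonnegative or Laplacian weights.

### 3.3 Cycles

When the chain test fails, the periods of the graph become relevant. Let $N-z$ be the largest number of nodes covered by disjoint cycles. Thus $z=0$ exactly when there is a perfect matching.

Write $L_K$ for the principal submatrix of $L$ on a cyclic component $K$ of period $k$. If $w$ is a left eigenvector of $L_K$ for $\mu$, and $\omega^k=1$, then

$$w_\omega(v)=\omega^{c(v)}w(v)\tag{10}$$

is a left eigenvector for $\omega\mu$. The next lemma uses an irreducibility argument of a classical kind in structural control theory (see [13]).

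**Lemma 3.5.** *Let $\Omega\subset\mathbb C\setminus\{0\}$ be finite. For generic weights:*

*(a) zero has algebraic multiplicity $z$ in $L$, and the nonzero eigenvalues of $L$ are simple;*

*(b) each $L_K$ has nonzero eigenvalues, and their left eigenvectors for $L_K$ have no zero entry;*

*(c) if $\mu\ne0$ and $\omega\mu$ are eigenvalues of $L$, with $\omega\in\Omega$, then they belong to the same $L_K$, and $\omega^k=1$ for its period $k$.*

*Proof.* The monomials of $g_K(\beta)=\det(I-L_K)$ correspond to the families of disjoint cycles in $K$. Suppose that $g_K=g'g''$, normalized so that $g'(0)=g''(0)=1$. As $g_K$ has degree one in each of its variables, the factors involve disjoint sets of variables, and their product has no cancellation.

In particular, every monomial of a factor is a family of disjoint cycles. Each single cycle therefore belongs entirely to one factor. Two cycles with a common node belong to the same factor, since otherwise their product would occur in $g_K$. Every edge of $K$ lies on a cycle and $K$ is connected, so one factor is constant. Thus $g_K$ is irreducible over $\mathbb C$.

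Its homogenization $f_K(\lambda,\beta)=\lambda^{\deg g_K}g_K(\beta/\lambda)$ is irreducible and monic in $\lambda$. Moreover,

$$\det(\lambda I-L)=\lambda^z\prod_Kf_K,\qquad f_K(0,\beta)\not\equiv0.$$

The $f_K$ are distinct, so their discriminants and mutual resultants are nonzero polynomials. This gives (a).

If a left eigenvector in (b) vanishes at $v$, then $f_K$ shares a root with $\det(\lambda I-L_{K\setminus v})$. The latter does not involve the edges at $v$, so it is not a multiple of $f_K$. Their resultant is nonzero, which gives (b).

Finally, the resultant of $f_K(\lambda,\beta)$ and $f_{K'}(\omega\lambda,\beta)$ vanishes identically only if they are proportional. In that case $g_K(\beta)=g_{K'}(\beta/\omega)$. This forces $K=K'$ and $\omega^\ell=1$ for each cycle length $\ell$ of $K$, which gives (c). ∎

Call the weights *separated* if they satisfy Lemma 3.5(a) and (b) and the following condition: any two distinct eigenvalues of $L$ that are roots of the same $\chi(s,\cdot)$ are nonzero eigenvalues of the same $L_K$, and their ratio is a $k$th root of unity, where $k$ is the period of $K$.

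**Lemma 3.6.** *Suppose that there is no fixed mode, and let $S\subset\mathbb C$ be finite. Every generic set of weights contains separated weights for which no nonzero eigenvalue of $L$ lies in $S$.*

*Proof.* Let $R(\lambda,\mu)$ be the resultant in $s$ of $\chi(s,\lambda)$ and $\chi(s,\mu)$. For each $s\in\sigma(A)$, the polynomial $\chi(s,\cdot)$ has finitely many roots. Hence $R(\cdot,0)\not\equiv0$. The set

$$\Omega=\{\omega\in\mathbb C:R(t,\omega t)=0\text{ for all }t\}\tag{11}$$

therefore omits $0$. It is finite, because each element gives a factor $\mu-\omega\lambda$ of $R$.

Choose weights in the given set that satisfy Lemma 3.5 for this $\Omega$, and multiply them by a real $t\ne0$. For eigenvalues $\mu\ne0$ and $\mu'$ of the original matrix, $R(t\mu,t\mu')$ vanishes identically in $t$ only if $\mu'/\mu\in\Omega$. So all but finitely many $t$ meet every requirement. ∎

In the following theorems, a cycle of length one is a self-loop.

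**Theorem 4.** *Suppose that there is no fixed mode. The following conditions are together sufficient for generic controllability of (1), and they are necessary if $M=1$:*

*(i) Lin's conditions hold;*

*(ii) $z=0$, or the chain with $z$ nodes is controllable;*

*(iii) for the period $k$ of each cyclic component, the cycle of length $k$ with one driver is generically controllable.*

*Proof.* By Corollary 3.1, (ii) says that $\lambda^z$ is admissible. Using also Lemma 3.3(b), (iii) says that $\lambda^k-\mu^k$ is admissible for some $\mu$, or equivalently for all but finitely many $\mu$.

*Necessity.* Choose separated weights that make (1) controllable. Then $\det(\lambda I-L)$ is admissible. It is divisible by $\lambda^z$ and, by (10), by $\lambda^k-\mu^k$ for each nonzero $\mu\in\sigma(L_K)$. Apply Lemma 3.3(a).

*Sufficiency.* Choose separated weights such that $(L,\Delta)$ is controllable and the nonzero eigenvalues avoid the finitely many exceptional values of $\mu$. Each $\gcd(\chi(s,\lambda),\det(\lambda I-L))$ then divides $\lambda^z$ or an admissible $\lambda^k-\mu^k$. By Lemma 3.3, (1) is controllable. ∎

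**Theorem 5.** *Suppose that there is no fixed mode, and that the graph is strongly connected, has a perfect matching and has period $k$. Then (1) is generically controllable if and only if the cycle $0\to1\to\cdots\to k-1\to0$ with driver set $c(\mathcal U)$ is generically controllable.*

*Proof.* Let $S$ be the set of $\mu\ne0$ for which this cycle, with all weights equal to $\mu$, is uncontrollable. Every cycle with nonzero weights is diagonally similar to one of this form. So $S$ is finite if the cycle is generically controllable, and is $\mathbb C\setminus\{0\}$ otherwise.

The left eigenvectors of this cycle are $(\omega^a)_{a\in\mathbb Z_k}$, with $\omega^k=1$. By (7), $\mu\in S$ exactly when, for some $s$, there are row vectors $\xi_\omega$, not all zero, such that

$$\xi_\omega F_s=\omega\mu\,\xi_\omega,\qquad\sum_\omega\omega^a\xi_\omega B_s=0\quad\text{for all }a\in c(\mathcal U).\tag{12}$$

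Take separated weights on the given graph. Its eigenvalues are nonzero and simple. Every solution of $L^TX=XF_s$ has the form $\sum_\omega w_\omega\xi_\omega$, supported on a single orbit $\{\omega\mu\}$. By (10), and since $w$ has no zero entry, (7) again reduces to (12). Thus the network is uncontrollable exactly when $\sigma(L)$ meets $S$. Both directions now follow from Lemma 3.6. ∎

### 3.4 Coupling of rank two

We now allow every graph and driver set, and assume $d\le2$. This includes all nodes with $\operatorname{rank}(HC)\le2$, with any state dimension and any number of inputs.

**Lemma 3.7.** *Suppose that there is no fixed mode and $d\le2$. Then (1) is controllable if and only if (3) holds and $\operatorname{rank}(q(L),\Delta)=N$ for every inadmissible monic quadratic $q$. Every such $q$ with no root in $\Lambda$ is proportional to some $\chi(s,\cdot)$.*

*Proof.* Let $q=(\lambda-a)(\lambda-b)$ fail the admissibility test at $s$, with $a,b\notin\Lambda$. By (6), $\operatorname{im}q(F_s)$ is a proper subspace of both $\operatorname{im}(F_s-aI)$ and $\operatorname{im}(F_s-bI)$. Both factors are therefore singular and nonzero. It follows that $d_s=2$, that $q(F_s)=0$, and that $q$ is the minimal and characteristic polynomial of $F_s$. Moreover, $(F_s,B_s)$ is controllable and $\operatorname{rank}B_s=1$.

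*Necessity.* For the quadratics just considered, apply Lemma 3.4. If instead $a\in\Lambda$, then $L-aI$ is invertible by (3), and the rank condition is the PBH test for $(L,\Delta)$ at $b$.

*Sufficiency.* Suppose that $X\ne0$ solves (7), and take $q$ from Lemma 3.3(c). Its roots lie outside $\Lambda$. Since it is inadmissible, (6) shows that it is quadratic. It is then the characteristic polynomial of $F_s$, so $(F_s,B_s)$ is controllable. The columns of $XB_s$ lie in $\ker q(L^T)\cap\ker\Delta=0$. Hence $XF_s^jB_s=(L^T)^jXB_s=0$ for all $j$, which gives $X=0$, a contradiction. ∎

Two of these rank conditions must be translated into graph terms. The first translation is related to Poljak's work on generic ranks of matrix powers [14].

**Lemma 3.8.** *The matrix $(L^2,\Delta)$ generically has rank $N$ if and only if there are walks $a_v\to b_v\to v$, one for each $v\notin\mathcal U$, such that the $a_v$ are distinct and the $b_v$ are distinct.*

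*Proof.* Let $V_0$ be the set of non-drivers. The rank is $N$ exactly when the rows of $L^2$ indexed by $V_0$ are independent. For $|V_2|=|V_0|$, the Cauchy–Binet formula gives

$$\det(L^2)_{V_0,V_2}=\sum_{V_1}\det L_{V_0,V_1}\det L_{V_1,V_2}.$$

The term indexed by $V_1$ is homogeneous of degree $\mathbf 1_{V_0}(i)+\mathbf 1_{V_1}(i)$ in row $i$ of $L$. Distinct terms therefore cannot cancel. A term is nonzero exactly when there are matchings from $V_2$ onto $V_1$ and from $V_1$ onto $V_0$. ∎

For the second translation, assume that every node is reachable from a driver. Let $K$ be a cyclic component whose period is divisible by $e\ge2$.

- A *gate* of $K$ is either $K$ itself, or a singleton $\{x\}$, $x\notin K$, such that every path from a driver to $K$ contains $x$. In the second case put $c(x)=0$.
- For a gate $Z$, a *$Z$-walk* starts at a driver and meets $Z$ only at its last node. If it has length $\ell$ and last node $v$, its *phase* is $c(v)-\ell\pmod e$.
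- The component $K$ is *$e$-locked* if, for some gate $Z$, all $Z$-walks have the same phase.

**Lemma 3.9.** *In this setting, let $\omega$ be a root of unity of order $e$. For generic weights and every nonzero $\mu\in\sigma(L_K)$, the equality*

$$\operatorname{rank}\big((L-\mu I)(L-\omega\mu I),\ \Delta\big)=N\tag{13}$$

*holds if and only if $K$ is not $e$-locked.*

*Proof.* Fix generic weights inside $K$ and a nonzero $\mu\in\sigma(L_K)$. Regard the remaining weights as variables. When $\mu$ and $\omega\mu$ are simple eigenvalues of $L$, let $w,w'$ be their left eigenvectors, fixed on $K$ and related there by (10). Then (13) says that $\Delta w$ and $\Delta w'$ are independent.

Both vectors vanish at nodes that cannot reach $K$. Their other entries are rational in the variable weights. Iterating the equation $\mu w(u)=\sum_v\beta_{vu}w(v)$, and its analogue for $w'$, gives their power series at each driver $u$:

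$$w(u)=\sum_\pi\mu^{-|\pi|}\beta^\pi w(v_\pi),\qquad w'(u)=\sum_\pi\omega^{\operatorname{phase}(\pi)}\mu^{-|\pi|}\beta^\pi w(v_\pi).\tag{14}$$

Here $\pi$ runs over the $K$-walks from $u$, with length $|\pi|$, weight product $\beta^\pi$ and last node $v_\pi$.

*Necessity.* If all $K$-walks have phase $a$, then $\Delta w'=\omega^a\Delta w$. Suppose instead that all $\{x\}$-walks have phase $a$ for a gate $\{x\}$. Cut the walks in (14) at their first visit to $x$. This gives series $g_u$ with $w(u)=g_uw(x)$ and $w'(u)=\omega^ag_uw'(x)$ for all drivers $u$. In both cases all $2\times2$ minors of $(\Delta w,\Delta w')$ vanish identically, so (13) fails.

*Sufficiency.* Let $Z$ be a singleton gate nearest to $\mathcal U$, if one exists, and let $Z=K$ otherwise. Since $K$ is not $e$-locked, at least two phases occur among the $Z$-walks.

*Claim.* There are drivers $u,u'$ and a subgraph $\Gamma$, made of edges of $Z$-walks, such that $u$ has exactly one $Z$-walk in $\Gamma$, and $u'$ has a $Z$-walk in $\Gamma$ of a different phase.

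If a driver $u$ lies in $Z$, its only $Z$-walk has length zero. Take for $\Gamma$ any $Z$-walk of another phase.

Otherwise, no single node outside $Z$ meets all paths from $\mathcal U$ to $Z$, since such a node would contradict the choice of $Z$. By Menger's theorem there are two $Z$-walks $P_1,P_2$ that are paths, start at distinct drivers $u_1,u_2$, and share no node outside $Z$. If their phases differ, take $\Gamma=P_1\cup P_2$.

Suppose that both have phase $a$. Put $h=c$ on $Z$. For $y$ on $P_i$, let $h(y)$ be the value of $c$ at the end of $P_i$ minus the remaining length from $y$, modulo $e$. Choose a $Z$-walk of phase different from $a$. Let $y_0,\dots,y_r$ be its successive visits to $Z\cup P_1\cup P_2$. Let $\ell_0$ be its length up to $y_0$, and $\ell_j$ the length of its piece from $y_{j-1}$ to $y_j$. Its phase is $h(y_r)-\sum_j\ell_j$, so one of two cases occurs.

- If $h(y_0)-\ell_0\ne a$, add the initial piece to $P_1\cup P_2$. No new edge leaves $P_1$, so $P_1$ remains the only $Z$-walk from $u_1$. The initial piece, continued along $P_1$ or $P_2$ if necessary, has phase different from $a$.
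- If $h(y_j)-\ell_j\ne h(y_{j-1})$ for some $j\ge1$, add that piece. Its first node is outside $Z$, say on $P_1$. Then $P_2$ remains the only $Z$-walk from $u_2$. The walk from $u_1$ that uses the added piece once has phase $a+h(y_j)-\ell_j-h(y_{j-1})\ne a$.

This proves the claim.

If $Z=\{x\}$, add to $\Gamma$ a shortest path from $x$ to $K$. It shares only $x$ with any $Z$-walk, for otherwise some driver could reach $K$ while avoiding $x$. The conclusion of the claim therefore holds for the $K$-walks in $\Gamma$.

Set all variable weights outside $\Gamma$ to zero, and let $a'$ be the phase of the unique $K$-walk from $u$. Then

$$w(u)w'(u')-w'(u)w(u')=w(u)\big(w'(u')-\omega^{a'}w(u')\big).$$

Walks from $u'$ with the same monomial have the same length and last node, so their terms cannot cancel. Also, $w$ has no zero entry on $K$. Hence this minor is a nonzero series.

Applying this to each of the finitely many $\mu$ gives weights for which (13) holds at every root of $f_K$. The failing weights are those for which $f_K$ and all maximal minors in (13) have a common root $\mu$. Since $f_K$ is monic, they form an algebraic set, and we have shown that this set is proper. ∎

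Call a root of unity $\omega\ne1$ *resonant* if $(\lambda-\mu)(\lambda-\omega\mu)$ is inadmissible for every $\mu$. This is a property of the node. Under the hypotheses of the next theorem, Lemma 3.7 places every resonant $\omega$ in the finite set (11).

**Theorem 6.** *Suppose that there is no fixed mode, $\Lambda\ne\mathbb C$ and $d\le2$. The networked system (1) is generically controllable if and only if:*

*(i) Lin's conditions hold;*

*(ii) $(A,B)$ is controllable, or the graph has a perfect matching;*

*(iii) the chain with two nodes is controllable, or the walks of Lemma 3.8 exist;*

*(iv) for the order $e$ of each resonant root of unity, no cyclic component with period divisible by $e$ is $e$-locked.*

*Proof. Necessity.* Lemma 3.1 gives (i). If $(A,B)$ is uncontrollable, then $0\in\Lambda$ and $L$ must be nonsingular, which gives (ii). If the two-node chain is uncontrollable, then $\lambda^2$ is inadmissible, and Lemmas 3.7 and 3.8 give (iii). Lemmas 3.7 and 3.9 give (iv).

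*Sufficiency.* By (i), (iii) and (iv), generic weights have the following properties:

- $(L,\Delta)$ is controllable;
- $\operatorname{rank}(L^2,\Delta)=N$ if $\lambda^2$ is inadmissible;
- (13) holds for each resonant $\omega$, each $K$ whose period is divisible by its order, and each nonzero $\mu\in\sigma(L_K)$.

Let $S$ consist of $\Lambda$ and all $\mu$ for which $(\lambda-\mu)(\lambda-\omega\mu)$ is inadmissible for some non-resonant root of unity $\omega\ne1$ of order at most $N$. This set is finite by Lemma 3.3(b). By Lemma 3.6, choose separated weights with the three properties above and with no nonzero eigenvalue in $S$. Together with (ii), this gives (3).

Let $q=(\lambda-a)(\lambda-b)$ be inadmissible. If one root is not an eigenvalue of $L$, or if $a=b$ is a simple eigenvalue, then $q(L)$ has the same image as one of its factors. In that case $\operatorname{rank}(q(L),\Delta)=N$ by the PBH test. The case $a=b=0$ is covered by the choice of weights.

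In the remaining case, $a$ and $b$ are distinct eigenvalues of $L$. By Lemma 3.7 they are roots of one $\chi(s,\cdot)$. Separation gives $b=\omega a$, where $a\ne0$ is an eigenvalue of some $L_K$ and the order of $\omega$ divides the period of $K$. Since $a\notin S$, this $\omega$ is resonant, and (13) gives the required rank. Lemma 3.7 completes the proof. ∎

**Remark 3.3.** By Lemma 3.1, the first two hypotheses of Theorem 6 are necessary when $N>M\operatorname{rank}B$. For a fixed node, the four conditions can be tested in polynomial time. Conditions (i)–(iii) are reachability, matching and flow problems. Condition (iv) needs one search in the product of the graph with $\mathbb Z_e$ for each gate.

We return to Example 2.2. Here $\operatorname{rank}B_s=1$ and the eigenvalues of $F_s$ are $\pm\sqrt{s^2+1}$, so $-1$ is the only resonant root of unity. All nodes are reachable and there is a perfect matching, so (i)–(iii) hold for both driver sets. In both cases the gates of $K=\{4,5\}$ are $K$ and $\{3\}$. With drivers $\{1,3\}$, the $\{3\}$-walks have lengths $2$ and $0$, so $K$ is $2$-locked. With drivers $\{2,3\}$, both phases occur at both gates, so the network is generically controllable.

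## 4 Conclusions

For MIMO nodes without fixed modes, we have reduced network controllability to the small pairs $(F_s,B_s)$. The inequality $\nu<\tau$ is a sharp sufficient condition for decoupling, and a single chain decides whether Lin's theorem holds for a given node. When it does not, generic controllability can depend on the periods of the strong components and on the phases with which the drivers reach them.

Two cases are not settled here. One concerns nodes with fixed modes in heavily actuated networks, where $N\le M\operatorname{rank}B$. The other concerns nodes with $d\ge3$ that fail the chain test, on general graphs with several drivers. For these, Theorem 4 gives only a sufficient generic condition.
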